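# Gaussian chaos bounds in robust estimation of U-statistics of arbitrary order

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies estimation of the expectation $\mathbb E\,h(X_1,\ldots,X_m)$ of a kernel of order $m$ from an i.i.d. sample, assuming only that the kernel has finite variance. In the large-sample limit, the error of the classical U-statistic is a Gaussian chaos, whose quantiles were determined by Latała. Existing robust estimators can miss this benchmark by a factor of order $\log^{(m-1)/2}(1/\delta)$ at confidence level $1-\delta$. We construct an estimator that attains it in finite samples, for every $m$, with no knowledge of the distribution. The estimator is the median of the roots of a random polynomial built from block averages. We prove a matching minimax lower bound and extend the guarantees to Hilbert space-valued kernels and to adversarially contaminated samples. As applications, we improve the high-confidence sample complexity of estimating power sums of discrete distributions and spectral moments of matrices.

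## 1. Introduction

Many quantities of interest in statistical learning are averages over tuples of observations. Examples include ranking risks [6], kernel measures of dependence, collision probabilities [1] and spectral moments of covariance matrices [15]. Estimates of such quantities often have to hold with very high probability, for instance because many of them are compared at once. This is difficult when the data are heavy-tailed. It can be difficult even for bounded data, because each atypical observation enters a large number of tuples.

We work in the following setting. Let $X_1,\ldots,X_N$ be i.i.d. random variables with values in a measurable space $S$ and with unknown distribution $P$. Given a symmetric kernel $h:S^m\to\mathbb R$, the goal is to estimate
$$
\theta:=\mathbb E\,h(X_1,\ldots,X_m),\qquad\text{assuming only that}\quad \sigma^2:=\operatorname{Var}\,h(X_1,\ldots,X_m)<\infty .
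$$
The standard estimator is the U-statistic $U_N(h)$, the average of $h$ over all $m$-tuples of distinct observations. Its behavior is governed by the Hoeffding decomposition [7, Section 3.5]
$$
h(x_1,\ldots,x_m)-\theta=\sum_{\emptyset\ne J\subseteq\{1,\ldots,m\}}h_{|J|}(x_J),\tag{1.1}
$$
where $h_r(x_1,\ldots,x_r):=(\delta_{x_1}-P)\otimes\cdots\otimes(\delta_{x_r}-P)\otimes P^{m-r}\,h$.

As $N\to\infty$, the statistic $N^{r/2}U_N(h_r)$ converges in law to a Gaussian chaos of order $r$ [9]. By a theorem of Latała [18], the deviations predicted by these limits at confidence level $1-e^{-s}$ are of order
$$
\Gamma_N(s):=\sum_{r=1}^m N^{-r/2}\sum_{\mathcal P}s^{|\mathcal P|/2}\,\|h_r\|_{\mathcal P}.\tag{1.2}
$$
The inner sum runs over the partitions $\mathcal P$ of $\{1,\ldots,r\}$, the number of parts is denoted $|\mathcal P|$, and
$$
\|g\|_{\mathcal P}:=\sup\Big\{\mathbb E\Big[g(X_1,\ldots,X_r)\prod_{B\in\mathcal P}f_B(X_B)\Big]:\ \mathbb E f_B^2(X_B)\le 1\text{ for all }B\in\mathcal P\Big\}.\tag{1.3}
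$$
The partition with one part gives the $L_2$ norm. The other partitions give operator-type norms, which never exceed the $L_2$ norm and are often far smaller in high-dimensional problems. For instance, if $m=3$ and $h_1=h_2=0$, then $\Gamma_N(s)$ is of order
$$
N^{-3/2}\Big(\sqrt s\,\sigma+s\,\|h_3\|_{\{1,2\}\{3\}}+s^{3/2}\,\|h_3\|_{\{1\}\{2\}\{3\}}\Big).
$$

We ask whether some estimator has error $O(\Gamma_N(s))$ with probability $1-e^{-s}$, in finite samples, for every $P$ with $\sigma<\infty$. For $m=1$ this is the problem of sub-Gaussian mean estimation, and the answer is positive [5, 8]. For general $m$, Joly and Lugosi [14] proved that a median of block averages has error at most
$$
C(m)\,\sigma\,(s/N)^{q/2},\qquad q:=\min\{r: h_r\ne0\}.\tag{1.4}
$$
In (1.4), the largest norm is multiplied by the largest power of $s$. When $q=m$, this exceeds $\Gamma_N(s)$ by a factor that can be of order $s^{(m-1)/2}$. We close this gap for all $m$.

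### 1.1. Organization of the paper.

Section 1.3 defines the estimator, and Section 1.4 summarizes the results and relates them to earlier work. Section 2 explains how the estimator is computed. Precise statements appear in Section 3, and two applications in Section 4. The main theorems are proved in Section 5. Proofs of three auxiliary lemmas are deferred to the appendix.

### 1.2. Notation.

We write $[r]=\{1,\ldots,r\}$ and $(N)_r=N(N-1)\cdots(N-r+1)$. The symbol $|\cdot|$ denotes absolute value, cardinality or the norm of a Hilbert space, and $\|\xi\|_p=(\mathbb E|\xi|^p)^{1/p}$. Constants $C(m)$ depend only on $m$ and may change from line to line.

For a kernel $g$ of order $r\le N$, not necessarily symmetric, set
$$
U_N(g):=\frac1{(N)_r}\sum_{i_1,\ldots,i_r\text{ distinct}}g(X_{i_1},\ldots,X_{i_r}).
$$
Its average over permutations of the arguments is denoted $\operatorname{Sym}g$. The kernel is *canonical* if integrating out any one argument with respect to $P$ gives $0$. The kernels $h_r$ are symmetric and canonical, and $\sigma^2=\sum_r\binom mr\|h_r\|_2^2$.

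The tensor product of two kernels acts on disjoint groups of arguments: $(g\otimes g')(x,y)=g(x)g'(y)$. For vector-valued kernels, the values are multiplied as tensors.

### 1.3. The median root estimator.

Let $k,K,n$ be positive integers with $mk\le K$ and $nK\le N$. Fix disjoint blocks $G_1,\ldots,G_K\subseteq[N]$ of size $n$. For a set $J=\{j_1,\ldots,j_m\}\subseteq[K]$, define the block average
$$
H_J:=\frac1{n^m}\sum_{i_1\in G_{j_1},\ldots,i_m\in G_{j_m}}h(X_{i_1},\ldots,X_{i_m}).
$$
Let $\mathcal M$ be the collection of all $k$-tuples $(J_1,\ldots,J_k)$ of pairwise disjoint $m$-element subsets of $[K]$. Consider the monic polynomial
$$
Q(z):=\frac1{|\mathcal M|}\sum_{(J_1,\ldots,J_k)\in\mathcal M}\ \prod_{l=1}^k\big(z-H_{J_l}\big).\tag{1.5}
$$
Let $z_1,\ldots,z_k\in\mathbb C$ be its roots, counted with multiplicity. The *median root* is
$$
\widehat\theta:=\operatorname{median}\big(\operatorname{Re}z_1,\ldots,\operatorname{Re}z_k\big),\tag{1.6}
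$$
where the median is the $\lceil k/2\rceil$-th smallest value.

The factors of each product in (1.5) are independent. Hence $Q(z)$ is an unbiased estimator of $(z-\theta)^k$, and it has finite variance as soon as $h$ does.

Two special cases are familiar. If $k=n=1$ and $K=N$, then $\widehat\theta=U_N(h)$. If $m=1$ and $K=k$, then $\widehat\theta$ is the median-of-means estimator. In general, the degree $k$ is determined by the confidence level, while $K$ is free. The choice $K=N$ makes the estimator permutation-invariant, and the choice $K=mk$ makes it cheapest to compute.

### 1.4. Overview of the main results and comparison to existing bounds.

Our first result answers the question posed above.

**Theorem 1.1 (Informal).** *Let $\sigma<\infty$, $s\ge1$ and $k=\lceil s\rceil\le N/m$. Then, with probability at least $1-e^{-s}$,*
$$
|\widehat\theta-\theta|\le C(m)\,\Gamma_N(s).
$$
*Up to the value of $C(m)$, no estimator satisfies a better bound in the minimax sense, even for Gaussian data.*

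The upper bound follows from a moment inequality with absolute constants, so $m$ may grow with $N$. The same inequality holds for kernels with values in a Hilbert space. The second result concerns outliers.

**Theorem 1.2 (Informal).** *Suppose that an adversary replaces at most $\mathcal O$ observations, and that $(m+2)(\lceil s\rceil+\mathcal O)\le N$. Then a modification of $\widehat\theta$ has error at most $C(m)\,\Gamma_N(s+\mathcal O)$ with probability at least $1-e^{-s}$.*

The closest earlier results are the following.

1. Giné, Latała and Zinn [11] (for $m=2$) and Adamczak [2] (for all $m$) proved exponential inequalities for $U_N(h)$ with bounded canonical kernels. Their bounds contain (1.2) together with terms that involve supremum norms. Section 4.1 gives a bounded kernel for which $U_N(h)$ does not have Gaussian chaos deviations, while $\widehat\theta$ does.

2. Robust versions of U-statistics were introduced in [14] and studied further in [12, 16, 23]. We are not aware of an earlier estimator that attains (1.2) for kernels of arbitrary order. Theorem 3.1 implies (1.4), and Section 4.1 shows that the loss in (1.4) belongs to the estimator of [14] and not only to its analysis.

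3. For $m=1$, our vector-valued bound is the theorem of Lugosi and Mendelson [19], for which we obtain a short proof. For $m=1$ and $K=k$, our moment inequality agrees up to constants with known moment bounds for the median [3, 17].

Several ingredients have precedents. Averaging an estimating equation over all choices of blocks before solving it is used by Minsker [22] and by Mathieu and Minsker [21]. Roots of averaged polynomials are central to the work of Marcus, Spielman and Srivastava [20], although we need no interlacing and the roots of $Q$ may be complex. For $m=1$, the polynomial $Q$ is a multiple of a high derivative of $\prod_j(z-H_{\{j\}})$, whose limit law was found by Hoskins and Steinerberger [4]. Eldar and Mehraban [10] combined Jensen's formula with a second moment bound to count the zeros of random permanents, and we locate the roots of $Q$ in the same way.

## 2. Numerical algorithm.

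Take $K=mk$ and $n=\lfloor N/K\rfloor$. For a set $T\subseteq[K]$ whose size is divisible by $m$, let $R_T(z)$ be the sum of $\prod_J(z-H_J)$ over all partitions of $T$ into $m$-element sets $J$. Then $Q$ is a constant multiple of $R_{[K]}$. Singling out the part that contains the smallest element of $T$ gives a recursion.

> **Algorithm 1: evaluation of $\widehat\theta$.**
>
> **Input:** the sample, the kernel $h$, the degree $k$.
>
> 1. Compute $H_J$ for all $m$-element sets $J\subseteq[K]$.
> 2. Set $R_\emptyset=1$. In order of increasing $|T|$, compute
> $$R_T(z)=\sum_{J\subseteq T,\ |J|=m,\ \min T\in J}(z-H_J)\,R_{T\setminus J}(z).$$
> 3. Find the roots of $R_{[K]}$.
>
> **Output:** the median of their real parts.

Step 1 uses at most $\binom Nm$ evaluations of $h$, the same number as $U_N(h)$. Step 2 uses $O(k\,4^{mk})$ arithmetic operations. In step 3, an error of $\eta$ in each root changes the output by at most $\eta$.

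With $k=\lceil\log(1/\delta)\rceil$, the cost beyond that of the classical U-statistic is therefore $(1/\delta)^{O(m)}$, independently of $N$. We do not claim a running time polynomial in $\log(1/\delta)$.

## 3. Theoretical guarantees for the estimation error.

### 3.1. Preliminaries.

Let $W$ be an isonormal Gaussian process on $L_2(P)$, and let $I_r:L_2(P^r)\to L_2(\Omega)$ be the associated multiple Wiener–Itô integral. This is the bounded linear map such that $I_r(g)=I_r(\operatorname{Sym}g)$ and $I_r(f^{\otimes r})=\mathrm{He}_r(W(f))$ for $\|f\|_2=1$, where $\mathrm{He}_r$ is the monic Hermite polynomial. Its range is the $r$-th chaos. We use the following standard facts [13, Chapters 3–5 and 7].

- **(G1)** $\mathbb E\,I_r(g)^2=r!\,\|\operatorname{Sym}g\|_2^2$.
- **(G2)** If $R=r_1+\cdots+r_j$, then $I_R(g_1\otimes\cdots\otimes g_j)$ is the orthogonal projection of $\prod_a I_{r_a}(g_a)$ onto the $R$-th chaos. If $f_1,\ldots,f_r$ are orthonormal, then $I_r(f_1\otimes\cdots\otimes f_r)=\prod_aW(f_a)$.
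- **(G3)** If $Z$ belongs to the $r$-th chaos and $1<p\le p'$, then $\|Z\|_{p'}\le\big(\frac{p'-1}{p-1}\big)^{r/2}\|Z\|_p$.

For $p\ge2$ and real $\nu>0$, define
$$
\Lambda_p(\nu):=\sum_{r=1}^m\binom mr\,\nu^{-r/2}\,\|I_r(h_r)\|_p.\tag{3.1}
$$
By (1.1), $U_N(h)-\theta=\sum_r\binom mrU_N(h_r)$. Thus $\Lambda_p(N)$ adds up the $L_p$ norms that these terms would have if each followed its limit law. By (G1) and (G3), it is finite for every $p$ whenever $\sigma<\infty$.

For a tensor $A\in(\mathbb R^d)^{\otimes r}$, write $A[x^1,\ldots,x^r]$ for the associated multilinear form, and define $\|A\|_{\mathcal P}$ as in (1.3) with the counting measure in place of $P$. Latała's theorem [18, Theorem 1] states that for independent standard normal vectors $\gamma^1,\ldots,\gamma^r\in\mathbb R^d$ and all $p\ge2$,
$$
\frac1{C(r)}\sum_{\mathcal P}p^{|\mathcal P|/2}\|A\|_{\mathcal P}\ \le\ \big\|A[\gamma^1,\ldots,\gamma^r]\big\|_p\ \le\ C(r)\sum_{\mathcal P}p^{|\mathcal P|/2}\|A\|_{\mathcal P}.\tag{3.2}
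$$
It has the following consequence, proved in Section A.1.

**Lemma 3.1.** *For all $p\ge2$, $\ \Lambda_p(N)\le C(m)\,\Gamma_N(p)$.*

### 3.2. Real-valued kernels.

**Theorem 3.1.** *Let $h$ be a symmetric kernel of order $m$ with finite variance. Whenever $mk\le K$ and $nK\le N$, the estimator (1.6) satisfies*
$$
\|\widehat\theta-\theta\|_k\le4\,\Lambda_{2k}(nK/e).\tag{3.3}
$$
*In particular, let $s\ge1$, $k=\lceil s\rceil$, $mk\le K\le N$ and $n=\lfloor N/K\rfloor$. Then, with probability at least $1-e^{-s}$,*
$$
|\widehat\theta-\theta|\le4e\,\Lambda_{2k}\Big(\frac N{2e}\Big)\le C(m)\,\Gamma_N(s).\tag{3.4}
$$

**Remark 3.1.**

**1.** Take $K=N$ and assume that $4emk\le N$. By (G1), (G3) and the Cauchy–Schwarz inequality,
$$
\Lambda_{2k}(N/e)\le\sigma\Big(\sum_{r=q}^m(m)_r\Big(\frac{2ek}N\Big)^r\Big)^{1/2}\le\sqrt2\,\sigma\Big(\frac{2emk}N\Big)^{q/2}.
$$
This recovers (1.4) with the constant $(Cm)^{q/2}$, for an absolute $C$. The constant in [14] is $2^{7m/2+1}m^{m/2}$.

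**2.** The estimator depends on $s$ through $k$. Such dependence is unavoidable under a finite variance assumption, already for $m=1$ [8].

**3.** With $k=\lceil s+\log M\rceil$, the bound $C(m)\Gamma_N(s+\log M)$ holds simultaneously for $M$ kernels with probability at least $1-e^{-s}$. If these kernels are the losses of $M$ predictors, then the minimizer of the estimated risks has excess risk at most twice the largest of these bounds.

### 3.3. Vector-valued kernels and adversarial contamination.

Now let $h$ take values in a separable real Hilbert space $\mathbb H$, with $\mathbb E|h|^2<\infty$. Define $h_r$ and $I_r(h_r)$ coordinatewise, and define $\Lambda_p$ by (3.1). For a unit vector $v$, let $\widehat\theta_v$ be the median root of the real kernel $\langle v,h\rangle$. Set
$$
\Phi(y):=\sup_{|v|=1}\big|\widehat\theta_v-\langle v,y\rangle\big|,\qquad y\in\mathbb H .
$$
The function $\Phi$ is convex, continuous and coercive. Let $\widehat\theta_{\mathbb H}$ be its minimizer of smallest norm.

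**Theorem 3.2.** *Whenever $mk\le K$ and $nK\le N$,*
$$
\Big\|\sup_{|v|=1}\big|\widehat\theta_v-\langle v,\theta\rangle\big|\Big\|_k\le4\,\Lambda_{2k}(nK/e)
\qquad\text{and}\qquad
\|\widehat\theta_{\mathbb H}-\theta\|_k\le8\,\Lambda_{2k}(nK/e).
$$

If $m=1$ and $h(X_1)$ has covariance $\Sigma$, then $I_1(h_1)\sim\mathcal N(0,\Sigma)$ and $\|I_1(h_1)\|_{2k}^2\le\operatorname{tr}\Sigma+2k\|\Sigma\|_{\rm op}$. This gives the rate of [19].

We return to real-valued kernels. Suppose that an adversary inspects the sample and replaces at most $\mathcal O$ observations, where the upper bound $\mathcal O$ is known. Choose $k\ge\max(\mathcal O,1)$, $K=mk+2\mathcal O$ and $n=\lfloor N/K\rfloor$. We apply the classical device of selecting a subset with the smallest spread (cf. [24]).

1. For each $V\subseteq[K]$ with $|V|=mk$, compute the median root $\widehat\theta^{V}$ of degree $k$ from the blocks indexed by $V$.
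2. Among the sets $T\subseteq[K]$ with $|T|=K-\mathcal O$, find a set $\widehat T$ that minimizes the diameter of $\{\widehat\theta^{V}:V\subseteq T\}$.
3. Return $\widetilde\theta:=\widehat\theta^{V}$ for the lexicographically first $V\subseteq\widehat T$.

**Theorem 3.3.** *If $(m+2)k\le N$, then*
$$
\|\widetilde\theta-\theta\|_k\le23\,(m+2)^2\,\Lambda_{2k}(N/17).
$$
*In particular, for $s\ge1$ and $k=\lceil s\rceil+\mathcal O$, we have $|\widetilde\theta-\theta|\le C(m)\,\Gamma_N(s+\mathcal O)$ with probability at least $1-e^{-s}$.*

### 3.4. Lower bound.

Fix a nonzero tensor $A\in(\mathbb R^d)^{\otimes m}$. Let $S=(\mathbb R^d)^m$, with points written as $x=(x^1,\ldots,x^m)$, and consider the kernel
$$
h(x_1,\ldots,x_m)=\frac1{m!}\sum_{\pi}A\big[x^1_{\pi(1)},\ldots,x^m_{\pi(m)}\big],\tag{3.5}
$$
where $\pi$ runs over the permutations of $[m]$. Under $P_\mu=\mathcal N(\mu,I_{md})$, its expectation is $\theta(\mu)=A[\mu^1,\ldots,\mu^m]$. Write $\Lambda_p(N;\mu)$ for the quantity (3.1) computed under $P_\mu$.

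**Theorem 3.4.** *Let $s\ge5m$ and $L:=N^{-m/2}\,\|A[\gamma^1,\ldots,\gamma^m]\|_{2s}$. For every estimator $T$ based on $N$ observations, there exists $\mu$ such that*
$$
\Lambda_{2s}(N;\mu)\le2^{m+1}L
\qquad\text{and}\qquad
P_\mu^{N}\Big(|T-\theta(\mu)|\ge\frac{L}{4\,(16m)^{m/2}}\Big)>e^{-s}.
$$

Let $s$ be an integer with $5m\le s\le N/m$, and consider the class of all distributions $P$ for which $\Lambda_{2s}(N)\le2^{m+1}L$. Theorems 3.1 and 3.4 show that the minimax error over this class, at confidence level $1-e^{-s}$, equals $L$ up to factors depending only on $m$.

By (3.2), $L$ is of order $N^{-m/2}\sum_{\mathcal P}s^{|\mathcal P|/2}\|A\|_{\mathcal P}$. Since $A$ is arbitrary, the upper bound is sharp for every profile of partition norms. The lower bound concerns uncontaminated samples, and we make no optimality claim about the dependence on $\mathcal O$ in Theorem 3.3.

## 4. Examples.

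We apply Theorem 3.1 to two problems in which the Hoeffding components of high order determine the sample complexity. Throughout this section, $m\ge2$.

### 4.1. Power sums of a discrete distribution.

Let $P=(p_1,\ldots,p_D)$ be a distribution on $[D]$, $D\ge2$, and let $h=\mathbf 1\{x_1=\cdots=x_m\}$. Then $\theta=\sum_ip_i^m$. Estimating $\theta$ with small relative error amounts to estimating the Rényi entropy of order $m$ with small additive error. At constant accuracy and confidence, the worst-case sample complexity is of order $D^{1-1/m}$ [1].

**Lemma 4.1.** *For this kernel, $\|h_r\|_2^2\le\sum_ip_i^{2m-r}$, and $\|h_r\|_{\mathcal P}\le\max_ip_i^{m-r/2}$ whenever $|\mathcal P|\ge2$.*

The proof is given in Section A.2. Suppose that $\max_ip_i\le2/D$. Since $\theta\ge D^{1-m}$, inequality (3.4) yields
$$
\frac{|\widehat\theta-\theta|}\theta\le C(m)\sum_{r=1}^m\bigg[\Big(\frac{sD^{r-1}}{N^r}\Big)^{1/2}+\frac1D\Big(\frac{sD}N\Big)^{r/2}\bigg]
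$$
with probability at least $1-e^{-s}$. Both terms are geometric in $r$, so it suffices to control $r=1$ and $r=m$. The relative error is therefore at most $\varepsilon\in(0,1)$ as soon as
$$
N\ge C(m)\bigg[\frac s{\varepsilon^2}+\frac{s^{1/m}D^{1-1/m}+sD^{1-2/m}}{\varepsilon^{2/m}}\bigg].
$$
For $\varepsilon=1/2$ and $s\le D^{1/(m-1)}$, a sample of size $C(m)\,s^{1/m}D^{1-1/m}$ is enough. The two earlier estimators need a factor that is linear or nearly linear in $s$, already for the uniform distribution.

**The median of block averages.** The estimator of [14] is the median of the averages $H_J$ formed from $K=32m\lceil s\rceil$ blocks of size at most $2N/K$. Each $H_J$ is nonzero with probability at most $(2N/K)^mD^{1-m}$. If $K\le N\le sD^{1-1/m}$, this probability is at most $1/16$. By Markov's inequality, the estimator then equals $0$ with probability at least $7/8$.

**The classical U-statistic.** Let $t=\min\{N,\ m-1+\lceil N(2\theta)^{1/m}\rceil\}$. With probability $D^{1-t}$, the first $t$ observations coincide, and then $U_N(h)\ge(t)_m/(N)_m\ge2\theta$. A failure probability of at most $e^{-s}$ thus requires $N\ge\frac12D^{1-1/m}(s/\log D-m)$.

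### 4.2. Spectral moments.

Let $X$ be a random $d\times d$ matrix with mean $M$, normalized so that $\|M\|_{\rm op}\le1$. Set
$$
\tau^2:=\sup_{\|B\|_F=1}\operatorname{Var}\langle B,X\rangle .
$$
Let $h$ be the symmetrization of $\operatorname{tr}(x_1\cdots x_m)$, so that $\theta=\operatorname{tr}(M^m)$.

**Lemma 4.2.** *For this kernel, $\|h_r\|_2\le\tau^rd^{r/2}$, and $\|h_r\|_{\mathcal P}\le\tau^rd^{(r-|\mathcal P|)/2}$ whenever $|\mathcal P|\ge2$.*

The proof is given in Section A.3. For $1\le j\le r$ we have $s^{j/2}d^{(r-j)/2}\le\sqrt s\,d^{r/2}+s^{r/2}$. Hence, with probability at least $1-e^{-s}$,
$$
\big|\widehat\theta-\operatorname{tr}(M^m)\big|\le C(m)\sum_{r=1}^m\Big(\frac\tau{\sqrt N}\Big)^r\big(\sqrt s\,d^{r/2}+s^{r/2}\big).
$$
For $\varepsilon\in[d^{-1/2},1]$, the normalized moment $d^{-1}\operatorname{tr}(M^m)$ is therefore estimated within $\varepsilon$ once
$$
N\ge C(m,\tau)\big(s+\varepsilon^{-2/m}s^{1/m}d^{1-2/m}\big).
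$$

This covers covariance matrices. Take $X=YY^\top$, where $Y=M^{1/2}Z$ and $Z$ has independent standardized coordinates with bounded fourth moments. Then $\tau$ is bounded by a constant. In this model, Kong and Valiant [15] obtained the sample size $d^{1-2/m}$ at constant confidence. Taking a median of independent repetitions multiplies it by $s$, whereas the median root multiplies it by $s^{1/m}$, at an additive cost of order $s$.

## 5. Proofs of the main results.

The proof of the upper bounds has two parts. The coefficients of $Q$, expanded around $\theta$, are controlled in $L_2$ by high moments of Gaussian chaos. A monic polynomial with small coefficients cannot have half of its roots far from the origin.

### 5.1. Technical tools.

**Lemma 5.1.** *Let $Q(z)=\sum_{j=0}^kc_j(z-\theta)^{k-j}$, where $c_0=1$ and $\theta\in\mathbb R$. Let $\widehat\theta$ be the median of the real parts of its roots. Then, for every $t>0$,*
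$$
\bigg(\frac{|\widehat\theta-\theta|}t\bigg)^k\le\sum_{j=0}^k\frac{|c_j|^2}{t^{2j}} .
$$

*Proof.* The monic polynomial $q(w):=t^{-k}Q(\theta+tw)$ has coefficients $c_j/t^j$ and roots $w_l=(z_l-\theta)/t$. Jensen's formula, concavity of the logarithm and Parseval's identity give Landau's inequality
$$
\prod_{l=1}^k\max(1,|w_l|)^2=\exp\Big(\int_0^1\log|q(e^{2\pi iu})|^2\,du\Big)\le\int_0^1|q(e^{2\pi iu})|^2\,du=\sum_{j=0}^k\frac{|c_j|^2}{t^{2j}} .
$$
At least $k/2$ roots satisfy $\operatorname{Re}z_l\ge\widehat\theta$, and at least $k/2$ satisfy $\operatorname{Re}z_l\le\widehat\theta$. Whichever side of $\theta$ the median lies on, at least $k/2$ roots therefore satisfy $|w_l|\ge|\widehat\theta-\theta|/t$. All factors on the left are at least $1$, so their product is at least $\max(1,|\widehat\theta-\theta|/t)^k$. ∎

In the next three lemmas, kernels are square integrable and take values in a separable Hilbert space $\mathbb H$.

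**Lemma 5.2.** *Let $g_1,\ldots,g_j$ be canonical kernels of orders $r_1,\ldots,r_j$, and suppose that $R:=\sum_ar_a\le N$. Then*
$$
\big\|U_N(g_1\otimes\cdots\otimes g_j)\big\|_2\le\prod_{a=1}^j\Big(\frac eN\Big)^{r_a/2}\|I_{r_a}(g_a)\|_{2j}.
$$

*Proof.* First let $\mathbb H=\mathbb R$, and set $g=g_1\otimes\cdots\otimes g_j$. The factors depend on disjoint groups of variables, so $g$ is square integrable and canonical. The same holds for $\operatorname{Sym}g$.

The values of $\operatorname{Sym}g$ on different $R$-element subsets of the sample are orthogonal. Since $U_N(g)=U_N(\operatorname{Sym}g)$, facts (G1) and (G2) yield
$$
\mathbb E\,U_N(g)^2=\frac{\|\operatorname{Sym}g\|_2^2}{\binom NR}=\frac{\mathbb E\,I_R(g)^2}{(N)_R}\le\frac1{(N)_R}\,\mathbb E\prod_{a=1}^jI_{r_a}(g_a)^2 .
$$

For general $\mathbb H$, fix an orthonormal basis and apply this inequality to one coordinate of each $g_a$. Summing over all $j$-tuples of coordinates gives
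$$
\mathbb E\,\big|U_N(g_1\otimes\cdots\otimes g_j)\big|^2\le\frac1{(N)_R}\,\mathbb E\prod_{a=1}^j|I_{r_a}(g_a)|^2\le\frac1{(N)_R}\prod_{a=1}^j\|I_{r_a}(g_a)\|_{2j}^2 ,
$$
where the last step is Hölder's inequality.

Finally, $(N)_R^{1/R}$ is the geometric mean of the $R$ largest elements of $[N]$. It is therefore at least $(N!)^{1/N}\ge N/e$. ∎

**Lemma 5.3.** *If $j\ge1$ and $mj\le N$, then $V_j:=U_N\big((h-\theta)^{\otimes j}\big)$ satisfies $\|V_j\|_2\le\Lambda_{2j}(N/e)^j$.*

*Proof.* Substitute (1.1) into each of the $j$ factors. A U-statistic does not change when we permute the arguments of its kernel, or delete arguments on which the kernel does not depend. Hence, almost surely,
$$
V_j=\sum_{r_1,\ldots,r_j=1}^m\binom m{r_1}\cdots\binom m{r_j}\,U_N\big(h_{r_1}\otimes\cdots\otimes h_{r_j}\big).
$$
By the triangle inequality and Lemma 5.2,
$$
\|V_j\|_2\le\sum_{r_1,\ldots,r_j=1}^m\ \prod_{a=1}^j\binom m{r_a}\Big(\frac eN\Big)^{r_a/2}\|I_{r_a}(h_{r_a})\|_{2j}=\Lambda_{2j}(N/e)^j .\qquad∎
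$$

The last lemma shows that grouping observations into blocks leaves the benchmark unchanged. For a kernel $g$ of order $r$, define a kernel $\bar g$ on $S^n$ by
$$
\bar g(b_1,\ldots,b_r):=n^{-r}\sum_{i_1,\ldots,i_r=1}^ng(b_{1,i_1},\ldots,b_{r,i_r}).
$$

**Lemma 5.4.** *Let $\bar\Lambda_p$ be the quantity (3.1) for the kernel $\bar h$ and the distribution $P^n$. Then $\bar h$ has expectation $\theta$, and $\bar\Lambda_p(\nu)=\Lambda_p(n\nu)$.*

*Proof.* Averaging (1.1) gives $\bar h(b_1,\ldots,b_m)-\theta=\sum_{J\ne\emptyset}\overline{h_{|J|}}(b_J)$. Each $\overline{h_r}$ is canonical under $P^n$, so this is the Hoeffding decomposition of $\bar h$.

Let $L_2^0(P)$ be the space of centered functions in $L_2(P)$. The map
$$
(\mathcal Jf)(b):=n^{-1/2}\sum_{i=1}^nf(b_i)
$$
is an isometry from $L_2^0(P)$ into $L_2(P^n)$. Each coordinate of $h_r$ belongs to $L_2^0(P)^{\otimes r}$, and $\overline{h_r}=n^{-r/2}\mathcal J^{\otimes r}h_r$.

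An isonormal process composed with an isometry is again isonormal. Therefore $I_r(\overline{h_r})$ has the same law as $n^{-r/2}I_r(h_r)$, and the claim follows. ∎

### 5.2. Proof of Theorems 3.1 and 3.2.

The blocks are $K$ i.i.d. observations from $P^n$, and $H_J$ is the value of $\bar h$ on the blocks indexed by $J$. By Lemma 5.4, it suffices to prove the moment bounds for $n=1$ and $K=N$.

Set $t:=\Lambda_{2k}(N/e)$. If $t=0$, then $h=\theta$ almost surely and there is nothing to prove. Assume that $t>0$.

For a unit vector $v\in\mathbb H$, the polynomial (1.5) of the kernel $\langle v,h\rangle$ is $Q_v(z)=U_N\big((z-\langle v,h\rangle)^{\otimes k}\big)$. Write each factor as $(z-\langle v,\theta\rangle)-\langle v,h-\theta\rangle$ and expand the product. With the convention $V_0=1$, we get
$$
Q_v(z)=\sum_{j=0}^k(-1)^j\binom kj\,\langle V_j,v^{\otimes j}\rangle\,\big(z-\langle v,\theta\rangle\big)^{k-j}.
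$$
Since $|\langle V_j,v^{\otimes j}\rangle|\le|V_j|$, Lemma 5.1 gives a bound that does not depend on $v$:
$$
\Big(\frac{\Phi(\theta)}t\Big)^k=\sup_{|v|=1}\bigg(\frac{|\widehat\theta_v-\langle v,\theta\rangle|}t\bigg)^k\le\sum_{j=0}^k\binom kj^2\frac{|V_j|^2}{t^{2j}} .
$$
The supremum is measurable, because the roots of a monic polynomial depend continuously on its coefficients and $\mathbb H$ is separable.

By Lemma 5.3 and the monotonicity of $\Lambda_p$ in $p$, we have $\mathbb E|V_j|^2\le t^{2j}$ for all $j\le k$. Consequently,
$$
\mathbb E\,\Phi(\theta)^k\le t^k\sum_{j=0}^k\binom kj^2=\binom{2k}k\,t^k\le(4t)^k .
$$
This is the first inequality of Theorem 3.2. Taking $\mathbb H=\mathbb R$ and $v=1$ gives (3.3). The second inequality of Theorem 3.2 follows from
$$
|\widehat\theta_{\mathbb H}-\theta|=\sup_{|v|=1}\langle v,\widehat\theta_{\mathbb H}-\theta\rangle\le\Phi(\widehat\theta_{\mathbb H})+\Phi(\theta)\le2\Phi(\theta).
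$$

It remains to deduce (3.4). If $n=\lfloor N/K\rfloor$, then $nK\ge N/2$. Markov's inequality applied to (3.3) gives the first bound in (3.4) with probability at least $1-e^{-k}\ge1-e^{-s}$. The second bound follows from Lemma 3.1, because $\Lambda_{2k}(N/(2e))\le(2e)^{m/2}\Lambda_{2k}(N)$ and $2k\le4s$. ∎

### 5.3. Proof of Theorem 3.3.

Let $\Delta$ be the maximum of $|\widehat\theta^V-\theta|$ over all $V\subseteq[K]$ of size $mk$, computed on the sample *before* contamination.

At most $\mathcal O$ blocks are altered, so some set $T_*$ of $K-\mathcal O$ blocks is intact. The estimates indexed by subsets of $T_*$ lie within $\Delta$ of $\theta$, so their diameter is at most $2\Delta$. By minimality, the diameter associated with $\widehat T$ is at most $2\Delta$ as well.

Since $|\widehat T\cap T_*|\ge K-2\mathcal O=mk$, there is a set $V_0\subseteq\widehat T\cap T_*$ of size $mk$. Whatever the adversary does,
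$$
|\widetilde\theta-\theta|\le|\widetilde\theta-\widehat\theta^{V_0}|+|\widehat\theta^{V_0}-\theta|\le3\Delta .
$$

As $\mathcal O\le k$, the number of sets $V$ is
$$
\binom{mk+2\mathcal O}{2\mathcal O}\le\binom{(m+2)k}{2k}\le\Big(\frac{e(m+2)}2\Big)^{2k}.
$$
Bound $\Delta^k$ by the sum over $V$ and apply (3.3) to each term. This yields
$$
\|\Delta\|_k\le e^2(m+2)^2\,\Lambda_{2k}(nmk/e).
$$
Finally, $n\ge N/(2K)$ and $K\le3mk$, so $nmk/e\ge N/(6e)\ge N/17$. Since $3e^2\le23$, the moment bound follows. The deviation bound is deduced from it as in Section 5.2. ∎

### 5.4. Proof of Theorem 3.4.

Write $F(x):=A[x^1,\ldots,x^m]$ and $a(p):=\|F(\gamma)\|_p$, where $\gamma\sim\mathcal N(0,I_{md})$. Thus $L=N^{-m/2}a(2s)$. We draw $\mu$ from the prior $\mathcal N(0,I_{md}/N)$, and write $\Pr$ for the joint law of $\mu$ and the sample.

**Step 1: the size of $\Lambda_{2s}(N;\mu)$.** For $B\subseteq[m]$, let $F_B(\gamma,\mu)$ be the value of $A$ with $\gamma^i$ in the slots $i\in B$ and $\mu^i$ in the other slots.

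The kernel (3.5) is multilinear. Hence $h_r$ is obtained from it by substituting $x_l-\mu$ for the first $r$ arguments and $\mu$ for the rest. The coordinates of $x-\mu$ are orthonormal in $L_2(P_\mu)$, and each set $B$ of size $r$ equals $\pi^{-1}([r])$ for exactly $r!\,(m-r)!$ permutations $\pi$. By (G2),
$$
\binom mrI_r(h_r)\ \overset{d}{=}\ \sum_{|B|=r}F_B(\gamma,\mu).
$$
It follows that
$$
\Lambda_{2s}(N;\mu)\le\sum_{B\ne\emptyset}N^{-|B|/2}\big(\mathbb E_\gamma|F_B(\gamma,\mu)|^{2s}\big)^{1/(2s)} .
$$
Under the prior, $\sqrt N\mu$ is standard normal, so each summand has $L_{2s}$ norm equal to $L$. The triangle inequality and Markov's inequality give
$$
\Pr\big(\Lambda_{2s}(N;\mu)>2^{m+1}L\big)\le4^{-s}.\tag{5.1}
$$

**Step 2: the spread of the posterior.** Let $\bar X$ be the sample mean and $Y:=\sqrt{N/2}\,\bar X$. Then $Y$ is standard normal, and the posterior law of $\sqrt N\mu$ is $\mathcal N(Y/\sqrt2,\ I_{md}/2)$.

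Let $\mu'$ be a conditionally independent draw from the posterior. We can write $\mu=(Y+\gamma)/\sqrt{2N}$ and $\mu'=(Y+\gamma')/\sqrt{2N}$, where $Y,\gamma,\gamma'$ are independent standard normal vectors. Set
$$
Z:=\theta(\mu)-\theta(\mu')=(2N)^{-m/2}\big(F(Y+\gamma)-F(Y+\gamma')\big).
$$
By multilinearity, $\mathbb E[Z\mid\gamma]=(2N)^{-m/2}F(\gamma)$.

Put $p:=s/(2m)$, so that $p\ge2$ and $(2s-1)/(p-1)\le8m$. Jensen's inequality and (G3) imply
$$
\|Z\|_p\ge(2N)^{-m/2}a(p)\ge(2N)^{-m/2}(8m)^{-m/2}a(2s)=(16m)^{-m/2}L=:4t .
$$
The variable $Z$ is a linear combination of products of $m$ distinct independent standard normal variables, so it belongs to the $m$-th chaos. By (G3), $\|Z\|_{2p}\le3^{m/2}\|Z\|_p$. The Paley–Zygmund inequality applied to $|Z|^p$ now yields
$$
\Pr(|Z|\ge2t)\ge(1-2^{-p})^2\bigg(\frac{\|Z\|_p}{\|Z\|_{2p}}\bigg)^{2p}\ge\frac9{16}\,3^{-s/2}.
$$

**Step 3: conclusion.** If $|Z|\ge2t$, then $T$ is at distance at least $t$ from one of $\theta(\mu)$ and $\theta(\mu')$. The pairs $(T,\mu)$ and $(T,\mu')$ have the same law. Since $s\ge5$,
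$$
\Pr\big(|T-\theta(\mu)|\ge t\big)\ge\frac9{32}\,3^{-s/2}\ge2e^{-s}.
$$
Suppose that every $\mu$ with $\Lambda_{2s}(N;\mu)\le2^{m+1}L$ satisfied $P_\mu^N(|T-\theta(\mu)|\ge t)\le e^{-s}$. By (5.1), the left side above would be at most $e^{-s}+4^{-s}<2e^{-s}$, a contradiction. ∎

## Appendix A. Remaining proofs.

### A.1. Proof of Lemma 3.1.

It suffices to show that $\|I_r(h_r)\|_p\le C(r)\sum_{\mathcal P}p^{|\mathcal P|/2}\|h_r\|_{\mathcal P}$.

Choose a finite or countable orthonormal system $e_1,e_2,\ldots$ in $L_2(P)$ whose $r$-fold tensor products span a closed subspace containing $h_r$. Let
$$
g=\sum_{a_1,\ldots,a_r\le d}A_{a_1\ldots a_r}\,e_{a_1}\otimes\cdots\otimes e_{a_r}
$$
be the projection of $h_r$ onto the products of the first $d$ functions. The tensor $A$ is symmetric, and $\|A\|_{\mathcal P}\le\|h_r\|_{\mathcal P}$ by (1.3).

Let $\gamma^1,\ldots,\gamma^r$ be independent standard normal vectors in $\mathbb R^d$. Realize the vector $(W(e_a))_{a\le d}$ as $\zeta:=r^{-1/2}\sum_i\gamma^i$. We claim that
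$$
I_r(g)=r^{r/2}\,\mathbb E\big[A[\gamma^1,\ldots,\gamma^r]\ \big|\ \zeta\big].
$$
By linearity and polarization, it is enough to check this for $A=u^{\otimes r}$ with $|u|=1$. Both sides are then square integrable functions of $\xi=\langle u,\zeta\rangle$. For every real $\lambda$, each of them has inner product $\lambda^r$ with $e^{\lambda\xi-\lambda^2/2}$. Hence they coincide.

Jensen's inequality and (3.2) give the desired bound for $I_r(g)$. As $d$ grows, $I_r(g)\to I_r(h_r)$ in $L_2$ by (G1), and thus in $L_p$ by (G3). ∎

### A.2. Proof of Lemma 4.1.

The functions $e_i=\mathbf 1_{\{i\}}/\sqrt{p_i}$, defined for $p_i>0$, are orthonormal in $L_2(P)$. We have
$$
g_r:=\mathbb E[h\mid X_1,\ldots,X_r]=\sum_ip_i^{m-r/2}\,e_i^{\otimes r}.
$$
Moreover, $h_r=\Pi^{\otimes r}g_r$, where $\Pi f=f-Pf$ is an orthogonal projection. Moving $\Pi^{\otimes r}$ onto the test functions in (1.3) shows that $\|h_r\|_{\mathcal P}\le\|g_r\|_{\mathcal P}$. The bound on $\|h_r\|_2$ follows.

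Now let $|\mathcal P|\ge2$. For test functions as in (1.3), set $u_B(i)=\langle f_B,e_i^{\otimes|B|}\rangle$, so that $\sum_iu_B(i)^2\le1$. Then
$$
\mathbb E\Big[g_r\prod_Bf_B\Big]=\sum_ip_i^{m-r/2}\prod_Bu_B(i)\le\max_ip_i^{m-r/2}.
$$
Here we applied the Cauchy–Schwarz inequality to two of the factors and bounded the others by $1$. ∎

### A.3. Proof of Lemma 4.2.

By multilinearity and cyclicity of the trace, $h_r$ is an average of kernels of the form
$$
\operatorname{tr}(\eta_1\cdots\eta_r),\qquad\eta_i=(X_i-M)M^{a_i},\quad a_i\ge0,
$$
with their arguments permuted. The claimed bounds depend on $\mathcal P$ only through $|\mathcal P|$, so it suffices to treat one such kernel.

Since $\|M\|_{\rm op}\le1$, the map $f\mapsto\mathbb E[f(X_i)\eta_i]$ has norm at most $\tau$ from $L_2(P)$ to the matrices with the Frobenius norm. For test functions as in (1.3), the tensor $u_B:=\mathbb E\big[f_B\bigotimes_{i\in B}\eta_i\big]$ therefore has Euclidean norm at most $\tau^{|B|}$. With the convention $j_{r+1}=j_1$, independence gives
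$$
\mathbb E\Big[\operatorname{tr}(\eta_1\cdots\eta_r)\prod_{B\in\mathcal P}f_B\Big]=\sum_{j_1,\ldots,j_r=1}^d\ \prod_{B\in\mathcal P}u_B\big((j_i,j_{i+1})_{i\in B}\big).
$$

Every index occurs exactly twice on the right. Call an index *internal* if both of its occurrences lie in the same tensor. Summing out an internal index increases the Euclidean norm of that tensor by a factor of at most $\sqrt d$.

After this is done, each remaining index is shared by two different tensors. Contracting two tensors along all their common indices produces a tensor whose norm is at most the product of their norms, by the Cauchy–Schwarz inequality. Repeating this step shows that the sum is at most $\tau^rd^{\,\iota/2}$, where $\iota$ is the number of internal indices.

If $|\mathcal P|=1$, then $\iota=r$. If $|\mathcal P|\ge2$, the cycle $1\to2\to\cdots\to r\to1$ leaves each part of $\mathcal P$ at least once, so $\iota\le r-|\mathcal P|$. ∎
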